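# Individually Secure Coding of Non-Uniform Memoryless Sources: Asymptotically Optimal Link Length and Private Seed

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the transmission of $\ell$ independent length-$n$ messages from a non-uniform memoryless source over $\ell$ noiseless links, where any $w$ links must hide any $k=\ell-w$ messages. Tarnopolsky and Cohen achieve leakage of order $2^{-n^\beta/2}$, $\beta<1/2$, up to polynomial factors, using a shared seed. We give a polynomial-time code with zero leakage that uses only private randomness and does not depend on the source distribution. For fixed $\ell$, $w$ and error probability, its link length is optimal up to $O(\log n)$ bits. It also attains the optimal error exponent. We then bound the number of random bits. For fixed $\ell$ and $w$, error $2^{-\lambda}$ and leakage $2^{-\theta\lambda}$, with $\theta>0$ fixed and $1\ll\lambda\ll n$, the shortest private seed has order $\sqrt{n\lambda}$, and we determine its leading constant. One code approaches this constant and the optimal second-order link length together. The converses hold for arbitrary encoders. When $w>\ell/2$, codes whose tapped links are almost uniform cannot attain the optimal constant.

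## I. Introduction

Alice wishes to send $\ell$ confidential, non-uniform messages to Bob over $\ell$ noiseless links. Following Tarnopolsky and Cohen [1], we consider two eavesdroppers. IT-Eve is computationally unbounded and reads any $w<\ell$ links. Crypto-Eve reads all the links but has bounded, possibly quantum, computing power.

Wyner's wiretap code [2] spends part of the rate on random bits. Carleial and Hellman [3] observed that independent uniform messages can replace those bits, provided secrecy is required only for individual messages. This notion, individual secrecy (IS), was developed for channels and networks in [4], [5]. It also underlies the hybrid cryptosystem HUNCC [6], [7], which mixes the messages and encrypts only some of the links.

Uniformity is a real restriction. Optimal fixed-length compression does not make a source uniform in variational distance [8]. Moreover, a combinatorial all-or-nothing transform is perfectly secure only for uniform inputs [9]. The randomized transform in [9] restores perfect secrecy, but carries only $\ell-w$ messages.

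Several works relax this restriction. Matsumoto and Hayashi [10], [11] bound the leakage for non-uniform and dependent messages in terms of Rényi entropies. Chou, Vellambi, Bloch and Kliewer [12] multiplex one confidential source with one public source using a sublinear seed, either private or shared. They also show that a shared seed of length $\omega(\sqrt n)$ is necessary and sufficient for compression with an almost uniform output. That lower bound concerns compression, and does not apply to arbitrary secure codes. Share size and dealer randomness have been studied for a single general source by Koga [13], and for individually protected secrets by Wu, Liu and Kang [14].

The closest result is [1, Theorem 1]. It compresses each binary message with the seeded polar code of [12], and then applies a linear IS code. For $\beta<1/2$ and compressed length $\tilde n$, the error is at most $\ell2^{-n^\beta}$, and the leakage about any $\ell-w$ messages is at most $2\sqrt{2\tilde n\ell2^{-n^\beta}}$. Each message needs a secret seed that must also reach Bob. Its length is estimated in [1] to lie between $n^{0.7214}$ and $n^{0.7331}$.

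### A. Main Contributions

Let $k=\ell-w$. Throughout, the messages are independent and come from one memoryless source with entropy $H$ and varentropy $\sigma^2>0$. In items 2) and 3), the source, $\ell$ and $w$ are fixed.

1) *Zero leakage without a shared seed.* We give a polynomial-time code, independent of the source distribution, in which any $w$ links are exactly independent of any $k$ messages.

2) *Optimal link length.* At fixed error probability $\epsilon$ and zero leakage, the least number of bits per link is
$$nH+\sigma\sqrt n\,\Psi^{-1}(1-\epsilon)+O(\log n).$$
Here $\Psi$ is the distribution function of the mean of the $k$ largest among $\ell$ independent standard normal variables. The optimal error exponent is $k$ times the best exponent of separate fixed-length compression.

3) *Optimal private seed.* For error $2^{-\lambda}$ and leakage $2^{-\theta\lambda}$, with $\theta>0$ fixed and $1\ll\lambda\ll n$, we find the least worst-case number of private random bits up to a factor $1+o(1)$. For $\theta=1$ it is
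$$\sigma\sqrt{2n\lambda\ln 2}\cdot\begin{cases}w/\sqrt k+\sqrt w,& w\le k,\\[2pt] \sqrt{w^2/k+3w},& w\ge k.\end{cases}$$
Order $\sqrt{n\lambda}$ remains necessary even if Bob receives the seed for free.

4) *Crypto-Eve.* If $k$ links are encrypted with an IND-CCA1 cryptosystem, any $k$ whole messages are protected. For the code of item 1), the reduction has no statistical loss.

Sections II and III give the model and the security definitions. Section IV collects the known tools, and Section V describes the scheme. Section VI states the results, which are proved in Sections VII–XI. Section XII concludes.

## II. System Model

Logarithms are to base 2, and $x_+=\max\{x,0\}$. Let $p$ be a non-uniform distribution with full support on an alphabet of size $a$. Let $H$ and $\sigma^2>0$ be the mean and variance of $-\log p$ under $p$, and let $H_\infty=-\log\max p<H$.

The messages $V_i$, $i\in\mathcal L=\{1,\dots,\ell\}$, are independent with law $p^n$. For $\mathcal A\subseteq\mathcal L$ we write $V_{\mathcal A}=(V_i)_{i\in\mathcal A}$ and $\imath(v_{\mathcal A})=-\log\mathbb P(V_{\mathcal A}=v_{\mathcal A})$.

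Alice computes $X_{\mathcal L}=f(V_{\mathcal L},U)$ and sends $X_j\in\{0,1\}^m$ over link $j$. We call $m$ the *link length*, so the rate in the sense of [1] is $n/m$. The randomness $U$ is independent of the messages and private to Alice. The code has *seed length* $r$ if $U$ is uniform on $\{0,1\}^r$. Bob outputs $g(X_{\mathcal L})$. A seed that is conveyed to Bob over the links is a special case of this model.

We take $1\le w<\ell$ and put
$$k=\ell-w,\qquad C=\binom{\ell}{k},\qquad w_0=\min\{w,k\},\qquad w_1=w-w_0 .$$
The letter $\mathcal K$ denotes a set of $k$ messages, $\mathcal S$ a set of $w$ messages, and $\mathcal W$ a set of $w$ links. Finally, let
$$F(x)=\mathbb P\Big(\max_{\mathcal K}\imath(V_{\mathcal K})>kx\Big).$$

## III. Security Definitions

### A. Security against IT-Eve

Let $\mathbb V(P,Q)=\max_E|P(E)-Q(E)|$. This is half of the distance used in [1].

**Definition 1.** A code is an *$(\epsilon,\delta)$-code* if $\mathbb P(g(X_{\mathcal L})\ne V_{\mathcal L})\le\epsilon$ and
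$$\mathbb V\big(p_{X_{\mathcal W}|V_{\mathcal K}=v},\,p_{X_{\mathcal W}}\big)\le\delta\qquad\text{for all }\mathcal W,\ \mathcal K,\ v .$$

This is the requirement of [1, Theorem 1] with the largest number of protected messages. By averaging, conditioning on any event determined by at most $k$ messages moves the law of $X_{\mathcal W}$ by at most $\delta$.

### B. Security against Crypto-Eve

Here Alice also encrypts the content of $k$ fixed links, as one plaintext, under Bob's public key.

**Definition 2.** Crypto-Eve receives the public key and may make classical queries to Bob's decoder. She then chooses $\mathcal K$ and two values $v^0,v^1$. In experiment $e\in\{0,1\}$, Alice sets $V_{\mathcal K}=v^e$, draws the other messages from the source, and reveals all the links. Crypto-Eve outputs a bit without further queries. Her *advantage* is the absolute difference between her probabilities of outputting 1 in the two experiments.

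The IND-CCA1 advantage against the underlying cryptosystem is defined in the same way, with two chosen plaintexts.

## IV. Background

Put $\mu=\lceil\log(3\ell na)\rceil$, $q=2^\mu$ and $h=a+1$. A *symbol* is an element of $\mathbb F_q$.

### A. Source Code

We use Elias's extractor [15] in base $q$, and keep the part that it discards. Write the size of each type class as $\sum_jc_jq^j$ with $0\le c_j<q$. Cut the class, in lexicographic order, into $c_j$ blocks of size $q^j$ for each $j$.

The *header* $A_i$ names the block containing $V_i$. It consists of $a-1$ letter counts, the exponent $j=:L_i\le na$, and a block number, so it fits in $h$ symbols. The *body* $B_i\in\mathbb F_q^{L_i}$ is the position of $V_i$ in its block. The map $V_i\mapsto(A_i,B_i)$ and its inverse take polynomial time by enumerative coding [16]. We write $L_{\mathcal A}=\sum_{i\in\mathcal A}L_i$.

Sequences of one type are equally likely. Therefore *$B_i$ is exactly uniform given $A_i$*, and
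$$\imath(V_i)-\mu L_i=-\log p_{A_i}(A_i)\ge0. \tag{1}$$
There are at most $q^h$ headers. Hence the quantity (1) has mean at most $h\mu$, and it exceeds $h\mu+x$ with probability at most $2^{-x}$.

### B. Channel Code

A Cauchy matrix has entries $1/(x_i-y_j)$, where all the $x_i$ and $y_j$ are distinct. Every square submatrix of it is nonsingular, a property used for all-or-nothing transforms in [17]. Since $q\ge3\ell na$, we can fix an $\ell na\times2\ell na$ Cauchy matrix $\Gamma$ over $\mathbb F_q$. Let $\Gamma_0$ be an $\ell\times\ell$ submatrix.

The following ramp scheme is standard [18]. To send $k$ symbols, append $w$ fresh uniform symbols, multiply by $\Gamma_0$, and put one output on each link. Bob inverts $\Gamma_0$. Any $w$ outputs are uniform, whatever the $k$ symbols are.

### C. Moderate Deviations

Fix $p$ and $\ell$. Let
$$\lambda=\lambda_n\to\infty,\qquad \lambda/n\to0,\qquad s=\sigma\sqrt{2n\lambda\ln2}. \tag{2}$$
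Then $\lambda$, $\mu$ and $\sqrt n$ are all $o(s)$.

Put $G_i=(\imath(V_i)-nH)/s$. We use the moderate deviations theorem for sums of bounded i.i.d. vectors [19, Theorem 3.7.1]. In our normalization, it says that the limit superior of $\lambda^{-1}\log\mathbb P(G_{\mathcal A}\in E)$ is at most $-\inf_{z\in E}\|z\|^2$ for closed $E$, and the limit inferior is at least this value for open $E$. In particular, for nonempty $\mathcal A$, fixed $x>0$ and either sign,
$$\mathbb P\Big(\pm\sum_{i\in\mathcal A}G_i\ge\sqrt{|\mathcal A|x}\Big)=2^{-\lambda(x+o(1))}. \tag{3}$$

Put $\hat G_i=(\mu L_i-nH)/s$. For fixed $\eta>0$, Section IV-A gives $\mathbb P(|G_i-\hat G_i|>\eta)\le2^{h\mu-\eta s}=2^{-\omega(\lambda)}$. By the triangle inequality, for fixed $x>0$,
$$\mathbb P\big(\|\hat G_{\mathcal A}\|^2\ge x\big)\le2^{-\lambda(x-o(1))}. \tag{4}$$

### D. Han's Inequalities

Let $Z$ be a random tuple indexed by an ordered set $\mathcal N$. For $\mathcal A\subseteq\mathcal N$, the chain rule gives
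$$H(Z_{\mathcal A}|Z_{\mathcal N\setminus\mathcal A})\le\sum_{i\in\mathcal A}H(Z_i|Z_{<i})\le H(Z_{\mathcal A}).$$
Averaging over the sets $\mathcal A$ of size $j$ yields Han's inequalities [20]:
$$\operatorname{avg}H(Z_{\mathcal A}|Z_{\mathcal N\setminus\mathcal A})\le\frac{j}{|\mathcal N|}H(Z)\le\operatorname{avg}H(Z_{\mathcal A}). \tag{5}$$

## V. The Joint Padding Scheme

Filling up a compressed message with random bits is an idea from homophonic coding [21]. We keep the bodies at their unequal lengths and add one padding for all of them. The scheme has an integer *level* $0\le t\le na$ and a *cap* $\rho_{\max}\in\{0,1,\dots,\infty\}$. Let $t_0=\lceil\ell h/k\rceil$.

**Encoding at Alice.**

1. Compute $(A_i,B_i)$ for every $i$.
2. Send the $\ell h$ header symbols by $t_0$ uses of the ramp scheme.
3. Draw $\rho$ uniform symbols, where
$$\rho=\min\Big\{\rho_{\max},\ \big(wt-\min_{\mathcal S}L_{\mathcal S}\big)_+\Big\}.$$
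4. Concatenate the bodies and these symbols into a vector of length $N=L_{\mathcal L}+\rho\le2\ell na$. Multiply it by the top left $\ell t\times N$ submatrix of $\Gamma$.
5. Put $t$ of the resulting *mixed symbols* on each link, and fill any unused space with zeros.

**Decoding at Bob.** Bob recovers the headers, which give him every $L_i$ and $\rho$. If $N\le\ell t$, the submatrix has full column rank, so he solves for the bodies and inverts the source code. Otherwise he fails.

## VI. Main Analytical Results

We begin with achievability against IT-Eve. The first theorem holds for every $n$ and $\ell$.

**Theorem 1.** Let $\Delta=(\lceil\ell(a+1)/k\rceil+1)\mu$.

1) For every $m\ge\Delta$ there is a code with link length $m$, not depending on $p$, with
$$\delta=0,\qquad\epsilon\le F(m-\Delta).$$
Encoding and decoding take time polynomial in $n,\ell,a,m$. The expected number of random bits used is at most $w(m-nH)_++\ell(\sigma\sqrt n+\Delta)$.

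2) Let $0<\eta<1$ and $\Delta'=(a+3)\mu+\log(\ell/\eta)$. For every $m\ge\Delta'$ there is a code, depending on $p$, with $\delta=0$ and $\epsilon\le F(m-\Delta')+\eta$.

*Proof:* See Section VII.

Part 2) covers the very large $\ell$ allowed in [1]. Indeed, $F(x)\le\ell\,\mathbb P(\imath(V_1)>x)$. By Hoeffding's inequality, for every $0<\beta<1$ and $\ell\le2^{n^\beta}$, we get zero leakage and error $\ell2^{-n^\beta}$ with $m=nH+O(n^{(1+\beta)/2})$.

Next we bound the randomness in the worst case. For $\theta>0$ define
$$b(\theta)=\max_{0\le u\le\min\{1,\theta\}}\left\{w\sqrt{\frac{1-u}{k}}+\sqrt{w_0(\theta-u)}+\sqrt{w_1u}\right\}. \tag{6}$$
If $w\le k$, then $b(\theta)=w/\sqrt k+\sqrt{w\theta}$. If $w\ge k$, the Cauchy–Schwarz inequality gives $b(1)=\sqrt{\ell^2/k+w-k}=\sqrt{w^2/k+3w}$.

**Theorem 2.** Fix $p,\ell,w$ and $\theta,\eta>0$, and let $\lambda,s$ be as in (2). For all large $n$ there is a $(2^{-\lambda},2^{-\theta\lambda})$-code with
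$$m\le nH+\big(k^{-1/2}+\eta\big)s,\qquad r\le\big(b(\theta)+\eta\big)s .$$
Encoding and decoding take polynomial time, given a table of $O(\lambda+\log n)$ bits that depends on $p$ and the parameters.

*Proof:* See Section VIII.

The converse places no restriction on the structure or complexity of the code.

**Theorem 3.**

1) Every $(\epsilon,\delta)$-code with link length $m$ satisfies, for all $\gamma>0$,
$$\epsilon\ge(1-C\delta)\,F(m+\gamma/k)-C2^{-\gamma}.$$

In parts 2) and 3), fix $p,\ell,w$ and $\theta>0$, and let $\lambda,s$ be as in (2).

2) Every sequence of $(2^{-\lambda},2^{-\theta\lambda})$-codes satisfies
$$m\ge nH+\big(k^{-1/2}-o(1)\big)s,\qquad r\ge\big(b(\theta)-o(1)\big)s .$$
Each bound holds however large the other resource is.

3) Suppose that Bob is given the seed and that the error tends to zero. If $\delta\le2^{-\theta\lambda}$, then $r\ge(\sqrt{w_0\theta}-o(1))s$. If $\delta=0$, then $r\ge w_0(H-H_\infty)n-o(n)$.

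*Proof:* See Section IX.

The last bound shows why Theorem 1 counts random bits in expectation. Zero leakage with vanishing error is impossible with a sublinear worst-case seed.

**Corollary 1.** Fix $p,\ell,w$.

1) For fixed $0<\epsilon<1$ and $0\le\delta=O(n^{-1/2})$, the least link length of an $(\epsilon,\delta)$-code is
$$nH+\sigma\sqrt n\,\Psi^{-1}(1-\epsilon)+O(\log n),$$
with $\Psi$ as in Section I-A.

2) For fixed $H<R<\log a$ and $0\le\delta<1$, the least error probability at $m=\lfloor nR\rfloor$ and leakage at most $\delta$ is $2^{-n(k\,e(R)+o(1))}$, where
$$e(R)=\min\{\mathbb D(P\|p):H(P)\ge R\}.$$

The code of Theorem 1, part 1), attains both.

*Proof:* See Section X.

**Theorem 4.** Encrypt $k$ links of an $(\epsilon,\delta)$-code. For every Crypto-Eve there are two IND-CCA1 adversaries against the cryptosystem, with advantages $\alpha_0$ and $\alpha_1$, such that her advantage is at most $\alpha_0+\alpha_1+2\delta$. Each adversary runs Crypto-Eve once, samples the source, and runs the encoder and decoder.

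*Proof:* See Section XI.

### A. Discussion

*Separate compression loses reliability.* The scheme of [1] compresses each message separately to at most $m$ bits. Its error exponent is therefore at most the source coding exponent $e(R)$ [22, Ch. 2]. Corollary 1 gains a factor of $k$, because a long body can use space left by short ones.

*Randomness cannot be avoided.* Suppose that $\epsilon_n,\delta_n\to0$. Apply Theorem 3 with $\theta=1$ and $\lambda=\min\{\sqrt n,-\log\max\{\epsilon_n,\delta_n\}\}$. It gives $r/\sqrt n\to\infty$ for every code. Part 3) also shows that the leakage stated in [1] requires $\Omega(n^{(1+\beta)/2})$ seed bits for fixed $\ell$. The estimate $n^{0.7331}$ therefore cannot hold for $\beta>0.4662$.

*Uniform links waste randomness when $w>k$.* In the setting of Theorem 3, part 2), suppose also that $X_{\mathcal W}$, given $V_{\mathcal K}=v$, is within $2^{-\theta\lambda}$ of uniform on $\{0,1\}^{wm}$. Let $\mathcal S=\mathcal L\setminus\mathcal K$ and $0<y<\theta$, and put
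$$\mathcal T=\{v_{\mathcal S}:\imath(v_{\mathcal S})\le wnH-s\sqrt{wy}\}.$$
Given $v$, the observation lies in a set of at most $2^r|\mathcal T|$ points with probability at least $2^{-\lambda(y+o(1))}$, by (3). Hence $2^{r-wm}|\mathcal T|\ge2^{-\lambda(y+o(1))}$. Since $\log|\mathcal T|\le wnH-s\sqrt{wy}$, the lower bound on $m$ gives, as $y\uparrow\theta$,
$$r\ge\big(w/\sqrt k+\sqrt{w\theta}-o(1)\big)s .$$
This constant exceeds $b(\theta)$ when $w>k$. Indeed, the last two terms of (6) sum to at most $\sqrt{w\theta}$, strictly so at $u=0$, and the first term is below $w/\sqrt k$ for $u>0$.

*An example.* The storage example of [1] has $\ell=3$, $w=2$, $n=2^{19}$ and a binary source with $H=0.9$. It uses about $nH+14{,}000$ bits per file, including the seed. Here $\mu=24$ and $\Delta=240$, and the two values of $-\log p$ differ by less than $1.12$. Hoeffding's inequality gives
$$F(nH+5500)\le3\exp\!\big(-2\cdot5500^2/(1.12^2n)\big)<2^{-128}.$$
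Thus fewer than $nH+5{,}800$ bits per link give zero leakage and error below $2^{-128}$.

## VII. Perfect Individual Secrecy against IT-Eve (Proof of Theorem 1)

**Lemma 1.** Fix the level, the cap and the values of all the headers.

1) If $L_{\mathcal K}\le kt$ for every $\mathcal K$, then Bob decodes correctly.

2) Let $\mathcal S=\mathcal L\setminus\mathcal K$, and suppose that $L_{\mathcal S}+\rho_{\max}\ge wt$. Then, given the headers and $V_{\mathcal K}$, the $w(t_0+t)$ symbols on any $w$ links are jointly uniform.

*Proof:* 1) Let $\mathcal S$ index the $w$ shortest bodies, and let $\mathcal K$ be its complement. Then $L_{\mathcal S}/w\le L_{\mathcal K}/k\le t$, so $\rho\le wt-L_{\mathcal S}$. Hence $N\le L_{\mathcal K}+wt\le\ell t$.

2) Either $\rho=\rho_{\max}$ or $\rho\ge wt-L_{\mathcal S}$. In both cases $L_{\mathcal S}+\rho\ge wt$. Under the conditioning, the bodies in $\mathcal S$ and the padding form a uniform vector of $L_{\mathcal S}+\rho$ symbols, and the other bodies are fixed. Eve's mixed symbols are a constant plus the image of this vector under a $wt\times(L_{\mathcal S}+\rho)$ Cauchy matrix. That matrix has full row rank, so the mixed symbols are uniform. Her ramp symbols use fresh randomness, and are uniform given the messages and the padding. ∎

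For part 1) of the theorem, take $\rho_{\max}=\infty$ and $t=\min\{na,\lfloor m/\mu\rfloor-t_0\}$.

### A. Reliability

If $t=na$, Lemma 1 shows that Bob never fails. Otherwise $\mu t\ge m-\Delta$. By Lemma 1 and (1), an error then implies
$$\imath(V_{\mathcal K})\ge\mu L_{\mathcal K}>k(m-\Delta)\quad\text{for some }\mathcal K. \tag{7}$$
Thus $\epsilon\le F(m-\Delta)$.

### B. Information Leakage and Randomness

The condition in part 2) of Lemma 1 holds for all headers, including those on which Bob fails. Eve's symbols are therefore uniform given $V_{\mathcal K}=v$, for every $v$. Hence $\delta=0$.

Alice uses $\mu(wt_0+\rho)$ random bits, and
$$\mu\rho\le w(m-nH)_++\sum_{i}(nH-\mu L_i)_+ .$$
By (1), each term of the sum has mean at most $\sigma\sqrt n+h\mu$. Since $\mu(wt_0+\ell h)\le\mu\ell t_0\le\ell\Delta$, the stated bound follows. All the steps are enumerative coding or linear algebra over $\mathbb F_q$, so they take polynomial time.

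### C. Many Links

For part 2) we change only the way the headers are sent. Let $h'=h+\lceil\mu^{-1}\log(\ell/\eta)\rceil$. Partition $[0,1)$ into intervals whose lengths are the header probabilities. Alice draws a uniform point in the interval of $A_i$, and lets $A_i'$ be its first $h'$ digits in base $q$.

The point is uniform on $[0,1)$, so $A_i'$ is uniform on $\mathbb F_q^{h'}$. It determines $A_i$ unless its cell contains one of the fewer than $q^h$ interior endpoints. This has probability at most $q^{h-h'}\le\eta/\ell$.

Alice multiplies $(A_1',\dots,A_\ell')$ by $\Gamma_0$, digit by digit, and puts $h'$ symbols on each link. She uses level $t=\min\{na,\lfloor m/\mu\rfloor-h'\}$. Since $(h'+1)\mu\le\Delta'$, the error is at most $F(m-\Delta')+\eta$.

Given $(V_{\mathcal K},A'_{\mathcal K})$, the other $w$ strings $A_i'$ are independent and uniform, so Eve's header symbols are uniform. Now condition also on all the $A_i$ and $A_i'$. The bodies outside $\mathcal K$ are still uniform, so her mixed symbols are uniform as in Lemma 1. Hence $\delta=0$. ∎

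## VIII. Individual Secrecy with a Short Seed (Proof of Theorem 2)

When many bodies are short at once, Alice saves padding by lowering the level. Eve sees the level, so it must be independent of every $k$ messages. We build such a level from a Reed–Solomon code.

Fix an integer $D\ge1$. We shall construct codes with error $2^{-\lambda(1-o(1))}$, leakage $2^{-\lambda(\theta-o(1))}$, and
$$m\le nH+\big(k^{-1/2}+o(1)\big)s,\qquad r\le\big(b(\theta)+w\sqrt{2/D}+o(1)\big)s. \tag{8}$$
The theorem follows by taking $D$ large and replacing $\lambda$ with $(1+\eta')\lambda$ for a small fixed $\eta'>0$. We first let Alice draw real numbers, and remove them at the end.

### A. Choice of the Level

Let $Q=2^{\lfloor\lambda/D\rfloor}$, which is at least $\ell$ for large $n$. Define
$$\xi_i=\min\big\{D,\ (\lfloor D\hat G_i^2\rfloor-1)_+\big\}.$$
This is a function of the header $A_i$. By (4), for large $n$ and $1\le d\le D$,
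$$\mathbb P(\xi_i\ge d)\le2^{-\lambda((d+1)/D-o(1))}\le Q^{-d}.$$

When $\xi_i=d$, Alice draws $\omega_i$ uniformly from the interval $[\mathbb P(\xi_i>d),\mathbb P(\xi_i\ge d))$. Then $\omega_i$ is uniform on $[0,1)$ and $\omega_i<Q^{-\xi_i}$. Let $Y_{i,1},\dots,Y_{i,D}$ be its first $D$ digits in base $Q$. Identify the digits with $\mathbb F_Q$ so that 0 is the zero element. The pairs $(V_i,Y_i)$ are independent, each row $Y_i$ is uniform on $\mathbb F_Q^D$, and
$$Y_{i,d}=0\quad\text{for }d\le\xi_i. \tag{9}$$

Fix a Reed–Solomon code of length $\ell$ and dimension $k$ over $\mathbb F_Q$. Any values on any $k$ positions extend to exactly one codeword. For $y\in\mathbb F_Q^\ell$, let $k+\phi(y)$ be the largest number of positions in which $y$ agrees with a codeword. Thus $0\le\phi(y)\le w$. Put
$$J=\sum_{d=1}^D\phi(Y_{1,d},\dots,Y_{\ell,d}).$$

**Lemma 2.**

1) $J$ is independent of $V_{\mathcal K}$ for every $\mathcal K$.

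2) $\mathbb P(J=j)\le((w+1)2^\ell)^DQ^{-j}$ for every $j$.

3) Every $\mathcal S$ contains a set $\mathcal I$ of size $w_1$ with $\sum_{i\in\mathcal I}\xi_i\le J$.

*Proof:* 1) Condition on $(V_{\mathcal K},Y_{\mathcal K})$. From each column of $Y$, subtract the codeword that agrees with it on $\mathcal K$. This leaves $\phi$ unchanged. The new array is zero on the rows in $\mathcal K$ and uniform on the others, so its law does not depend on the conditioning.

2) A uniform column agrees with some codeword on a given set of $k+j$ positions with probability $Q^{-j}$. Hence $\mathbb P(\phi=j)\le2^\ell Q^{-j}$. The columns are independent, and $j$ can be split among them in at most $(w+1)^D$ ways.

3) Let $\mathcal S'$ index the $w$ smallest $\xi_i$. Suppose that exactly $e\ge1$ of its elements have $\xi_i\ge d$. Then so do all $k$ indices outside $\mathcal S'$. By (9), column $d$ agrees with the zero codeword in at least $k+e$ positions, so its value of $\phi$ is at least $e$. Summing over $d$ gives $J\ge\sum_{i\in\mathcal S'}\xi_i$. Since $|\mathcal S\cap\mathcal S'|\ge(2w-\ell)_+=w_1$, we may choose $\mathcal I$ in this intersection. ∎

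Alice writes $J$ on every link. She then runs the scheme of Section V with level
$$T=\begin{cases}\Big\lceil\mu^{-1}\Big(nH+s\sqrt{(1-J/D)/k}\Big)\Big\rceil,&J<D,\\[4pt]0,&J\ge D,\end{cases}$$
and cap
$$\rho_{\max}=\Big\lceil\mu^{-1}s\big(b(\theta)+w\sqrt{2/D}\big)\Big\rceil+w .$$
For large $n$ we have $T\le na$, and the link length satisfies (8).

### B. Reliability

Suppose that $J=j<D$ and Bob fails. By Lemma 1, $L_{\mathcal K}>kT$ for some $\mathcal K$. Then $\sum_{i\in\mathcal K}\hat G_i>\sqrt{k(1-j/D)}$, so $\|\hat G_{\mathcal K}\|^2\ge1-j/D$. By Lemma 2 and (4), the error probability is at most
$$\mathbb P(J\ge D)+\sum_{\mathcal K}\sum_{j<D}\mathbb P(J=j)\,\mathbb P\big(\|\hat G_{\mathcal K}\|^2\ge1-j/D\big)\le2^{-\lambda(1-o(1))}.$$

### C. Information Leakage

Fix $\mathcal K$ and let $\mathcal S=\mathcal L\setminus\mathcal K$. We claim that
$$\|\hat G_{\mathcal S}\|^2\le\theta\quad\Longrightarrow\quad L_{\mathcal S}+\rho_{\max}\ge wT. \tag{10}$$
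This is clear if $J\ge D$. Otherwise, take $\mathcal I$ from Lemma 2. Every $i\in\mathcal I$ has $\xi_i<D$, and hence $\xi_i\ge D\hat G_i^2-2$. Therefore
$$x:=\|\hat G_{\mathcal I}\|^2\le J/D+2w/D .$$
Put $u=\min\{x,J/D\}$. Then $0\le u\le\min\{1,\theta\}$ and $u\le x\le u+2w/D$. Applying the Cauchy–Schwarz inequality on $\mathcal S\setminus\mathcal I$ and on $\mathcal I$, we obtain
$$\begin{aligned}
\frac{\mu(wT-w-L_{\mathcal S})}{s}
&\le w\sqrt{\frac{1-J/D}{k}}-\sum_{i\in\mathcal S}\hat G_i\\
&\le w\sqrt{\frac{1-u}{k}}+\sqrt{w_0(\theta-x)}+\sqrt{w_1x}\\
&\le b(\theta)+w\sqrt{2/D}.
\end{aligned}$$
This proves (10).

Define a reference law for Eve's observation as follows. Draw $J$ from its marginal law, then draw $w(t_0+T)$ uniform symbols, and fill the rest with zeros.

Condition on $V_{\mathcal K}=v$. By Lemma 2, $J$ still has its marginal law. Condition further on all the headers and on $Y$. Each $Y_i$ depends on $V_i$ only through $A_i$, so the bodies in $\mathcal S$ remain independent and uniform. By (10) and Lemma 1, Eve's symbols are uniform whenever $\|\hat G_{\mathcal S}\|^2\le\theta$.

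It follows that $p_{X_{\mathcal W}|V_{\mathcal K}=v}$ is within $\mathbb P(\|\hat G_{\mathcal S}\|^2>\theta)$ of the reference law for every $v$. The same is true of the mixture $p_{X_{\mathcal W}}$. By (4), the leakage is at most $2^{-\lambda(\theta-o(1))}$.

### D. Seed Length

Given $\xi_i$, the law of the integer $\lfloor Q^D\omega_i\rfloor$ is a mixture of at most two point masses and a uniform law on at most $2^\lambda$ consecutive integers. Let $\nu=\lceil(3+\theta)\lambda\rceil$. Choose the component with $\nu$ random bits, after rounding the weights. Sample the uniform component by reducing another $\nu$-bit number modulo the length of its range.

This has variational error $O(2^{\lambda-\nu})$. For every input, the law of the encoder's output therefore changes by $O(2^{-(2+\theta)\lambda})$. The error and leakage estimates are unaffected.

The seed length is at most $\mu\rho_{\max}+\mu wt_0+2\ell\nu$, which satisfies (8). The table holds the rounded mixtures, the thresholds on $L_i$ that define $\xi_i$, the possible levels and the cap. It has $O(\lambda+\log n)$ bits. Finally, $\phi$ is computed by trying the $C$ codewords that agree with the column on some $k$ positions. ∎

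## IX. Converse (Proof of Theorem 3)

We first bound the link length. For the seed, we show that reliability prevents Eve's observation from concentrating on a small set, while a short seed forces it to do so.

### A. Link Length

**Lemma 3.** Consider a code with leakage at most $\delta$. To each value $z$ of $X_{\mathcal W}$, assign a list $\Lambda(z)$ of at most $M$ values of $V_{\mathcal K}$. Let $\mathcal T$ be a set of values of $V_{\mathcal K}$, each of probability at most $\pi$. Then
$$\mathbb P\big(V_{\mathcal K}\in\mathcal T\cap\Lambda(X_{\mathcal W})\big)\le M\pi+\delta\,\mathbb P(V_{\mathcal K}\in\mathcal T).$$

*Proof:* By Definition 1, the left side is at most
$$\sum_{v\in\mathcal T}\mathbb P(V_{\mathcal K}=v)\big[\mathbb P(v\in\Lambda(X_{\mathcal W}))+\delta\big].$$
Moreover, $\sum_v\mathbb P(v\in\Lambda(X_{\mathcal W}))\le M$. ∎

Let $\Lambda(z)$ consist of Bob's estimates of $V_{\mathcal K}$ over the $2^{km}$ completions of $z$. Correct decoding implies $V_{\mathcal K}\in\Lambda(X_{\mathcal W})$. Lemma 3 gives
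$$\mathbb P\big(\text{correct},\ \imath(V_{\mathcal K})>km+\gamma\big)\le2^{-\gamma}+\delta F(m+\gamma/k).$$
A union bound over $\mathcal K$ proves part 1).

Now take $\gamma=2\lambda=o(s)$. Suppose that $m\le nH+s\sqrt{x/k}$ along a subsequence, for a fixed $0<x<1$. By (3), $F(m+\gamma/k)\ge2^{-\lambda(x+o(1))}$. This contradicts part 1) with $\epsilon=2^{-\lambda}$, and proves the bound on $m$ in part 2).

### B. Reliable Codes Do Not Concentrate

The next lemma is a combinatorial form of (5), in the spirit of [23].

**Lemma 4.** Let $|\mathcal N|\ge k$, and let $E$ be a set of at most $2^{|\mathcal N|\tau}$ tuples indexed by $\mathcal N$. Then $E$ is a union of sets $E_{\mathcal A}$, one for each $k$-subset $\mathcal A\subseteq\mathcal N$, such that every value of the coordinates in $\mathcal N\setminus\mathcal A$ has at most $2^{k\tau}$ completions in $E_{\mathcal A}$.

*Proof:* An $\mathcal A$-fiber of a set consists of its tuples with a given value outside $\mathcal A$. Start with $E$. While the remaining set has a nonempty $\mathcal A$-fiber of size at most $2^{k\tau}$, move that whole fiber to $E_{\mathcal A}$. Each fiber is moved at most once, so the sets $E_{\mathcal A}$ have the required property.

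Suppose that a nonempty set remains, and let $Z$ be uniform on it. Then $H(Z_{\mathcal A}|Z_{\mathcal N\setminus\mathcal A})>k\tau$ for every $\mathcal A$. By (5), $H(Z)>|\mathcal N|\tau$, a contradiction. ∎

**Lemma 5.** Consider an $(\epsilon,\delta)$-code. Let $\mathcal N$ be a set of at least $k$ links, and let $E$ be a set of at most $2^{|\mathcal N|\tau}$ values of $X_{\mathcal N}$. Suppose that the event $\Omega=\{\imath(V_{\mathcal K})>k\tau+\gamma\}$ has positive probability. Then
$$\mathbb P(X_{\mathcal N}\in E\mid\Omega)\le\zeta:=C\delta+\frac{\epsilon+C2^{-\gamma}}{\mathbb P(\Omega)}.$$

*Proof:* Decompose $E$ by Lemma 4. For each $\mathcal A$, put $\mathcal W=\mathcal L\setminus\mathcal A$ and
$$\Lambda(z)=\{g(x)_{\mathcal K}:\ x_{\mathcal W}=z,\ x_{\mathcal N}\in E_{\mathcal A}\}.$$
Since $z$ fixes $x_{\mathcal N\setminus\mathcal A}$, this list has at most $2^{k\tau}$ elements. Lemma 3 gives
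$$\mathbb P(\text{correct},\ X_{\mathcal N}\in E_{\mathcal A},\ \Omega)\le2^{-\gamma}+\delta\,\mathbb P(\Omega).$$
Sum over the at most $C$ sets $\mathcal A$, add $\epsilon$, and divide by $\mathbb P(\Omega)$. ∎

We also need the following consequence of (5). If $|E_{\mathcal W}|\le2^{w\tau}$ for every $\mathcal W$, then
$$E^*=\{x:\ x_{\mathcal W}\in E_{\mathcal W}\text{ for all }\mathcal W\}\quad\text{satisfies}\quad|E^*|\le2^{\ell\tau}. \tag{11}$$
To see this, apply the right inequality of (5), with $j=w$, to a uniform element of $E^*$.

### C. Short Seeds Force Concentration

Fix disjoint sets of messages $\mathcal I_0$ and $\mathcal I_1$, of sizes $w_0$ and $w_1$. For $j=0,1$, let $\mathcal T_j$ be a set of values of $V_{\mathcal I_j}$ with probability $\pi_j>0$. If $w_1=0$, then $\mathcal T_1$ consists of the empty tuple and $\pi_1=1$.

**Lemma 6.** Suppose that an encoder has seed length $r$ and leakage at most $\delta$. For every $\mathcal W$ and $\gamma>0$ there is a set $E_{\mathcal W}$ with $|E_{\mathcal W}|\le2^{r+\gamma}|\mathcal T_0||\mathcal T_1|$ and
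$$\mathbb P(X_{\mathcal W}\in E_{\mathcal W})\ge\pi_1-\delta-\frac{\delta+2^{-\gamma}}{\pi_0}.$$

*Proof:* Put $M=2^r|\mathcal T_0||\mathcal T_1|$ and
$$E_{\mathcal W}=\{z:\ p_{X_{\mathcal W}}(z)\ge2^{-\gamma}/M\}.$$
The size bound is immediate.

Let $\mathcal K$ be the complement of $\mathcal I_0\cup\mathcal I_1$. For a value $v$ of $V_{\mathcal K}$, let $O_v$ be the set of observations that can occur when $V_{\mathcal K}=v$, $V_{\mathcal I_0}\in\mathcal T_0$ and $V_{\mathcal I_1}\in\mathcal T_1$. Then $|O_v|\le M$, so $p_{X_{\mathcal W}}(O_v\setminus E_{\mathcal W})\le2^{-\gamma}$. Given $V_{\mathcal K}=v$, this set has probability at most $\delta+2^{-\gamma}$. Averaging over $v$ gives
$$\mathbb P\big(X_{\mathcal W}\notin E_{\mathcal W},\ V_{\mathcal I_0}\in\mathcal T_0,\ V_{\mathcal I_1}\in\mathcal T_1\big)\le\delta+2^{-\gamma}.$$
Since the messages are independent,
$$\mathbb P(X_{\mathcal W}\in E_{\mathcal W}\mid V_{\mathcal I_0}\in\mathcal T_0)\ge\pi_1-(\delta+2^{-\gamma})/\pi_0 .$$
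Finally, $|\mathcal I_0|\le k$, so removing the conditioning costs at most $\delta$. ∎

### D. Private Seeds

Let $\epsilon=2^{-\lambda}$, $\delta=2^{-\theta\lambda}$ and $\gamma=(2+\theta)\lambda=o(s)$. Fix $u,y>0$ with $u<1$ and $u+y<\theta$. Choose
$$\mathcal T_0=\{\imath\le w_0nH-s\sqrt{w_0y}\},\qquad\mathcal T_1=\{\imath\le w_1nH-s\sqrt{w_1u}\}.$$
A set $\{\imath\le c\}$ has at most $2^c$ elements. Lemma 6 therefore gives sets with $|E_{\mathcal W}|\le2^{w\tau}$, where
$$w\tau=r+\gamma+wnH-s\big(\sqrt{w_0y}+\sqrt{w_1u}\big). \tag{12}$$
By (3), $\pi_0=2^{-\lambda(y+o(1))}$. Also $\pi_1=2^{-\lambda(u+o(1))}$ if $w>k$, and $\pi_1=1$ otherwise. Since $\theta-y>u$, in both cases
$$\mathbb P(X_{\mathcal W}\in E_{\mathcal W})\ge(1-o(1))\pi_1. \tag{13}$$

We claim that
$$\tau\ge nH+s\Big(\sqrt{(1-u)/k}-o(1)\Big). \tag{14}$$
Suppose not. By (3), there is a fixed $x<1-u$ such that, along a subsequence, the event $\Omega$ of Lemma 5 has probability at least $2^{-\lambda x}$. Both $\theta$ and $1-x$ exceed $u$, so $\zeta+\delta=o(\pi_1)$.

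*Case $w>k$.* Apply Lemma 5 with $\mathcal N=\mathcal W$ and $E=E_{\mathcal W}$. The event $\Omega$ depends on only $k$ messages, so
$$\mathbb P(X_{\mathcal W}\in E_{\mathcal W})\le\zeta+\delta=o(\pi_1).$$
This contradicts (13).

*Case $w\le k$.* By (13) and secrecy, $\mathbb P(X_{\mathcal W}\in E_{\mathcal W}\mid\Omega)\to1$ for every $\mathcal W$. Hence $\mathbb P(X_{\mathcal L}\in E^*\mid\Omega)\to1$. By (11) and Lemma 5 with $\mathcal N=\mathcal L$, this probability is at most $\zeta\to0$, a contradiction.

Combining (12) and (14) gives
$$\liminf_{n\to\infty}\frac rs\ge w\sqrt{\frac{1-u}{k}}+\sqrt{w_0y}+\sqrt{w_1u}.$$
Let $y\uparrow\theta-u$, and take the supremum over $0<u<\min\{1,\theta\}$. By continuity it equals $b(\theta)$. This completes part 2).

### E. Seeds Known to Bob

Lemma 6 does not involve the decoder, so it still applies. Suppose that, for every $\mathcal W$, some set $E_{\mathcal W}$ of size at most $2^{w\tau}$ has probability tending to 1. Then $\mathbb P(X_{\mathcal L}\in E^*)\to1$.

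For each seed value, Bob has at most $2^{\ell\tau}$ outputs on $E^*$, by (11). The seed is independent of the messages, so
$$\mathbb P\big(\text{correct},\ X_{\mathcal L}\in E^*,\ \imath(V_{\mathcal L})>\ell\tau+\log n\big)\le1/n .$$
Thus $\mathbb P(\imath(V_{\mathcal L})\le\ell\tau+\log n)\to1$. The central limit theorem then gives, for large $n$,
$$\tau\ge nH-\log n. \tag{15}$$

If $\delta\le2^{-\theta\lambda}$, keep $\mathcal T_0$ and $\gamma$ from Section IX-D, with $0<y<\theta$. Take $\mathcal T_1=\{\imath\le w_1nH+\eta s\}$ for a fixed $\eta>0$, so that $\pi_1\to1$. Lemma 6 and (15) give $r\ge(\sqrt{w_0y}-\eta-o(1))s$. Now let $y\uparrow\theta$ and $\eta\downarrow0$.

If $\delta=0$, let $\mathcal T_0$ consist of one most likely value, so that $\pi_0=2^{-w_0nH_\infty}$. Take $\gamma=w_0nH_\infty+\log n$ and $\mathcal T_1=\{\imath\le w_1nH+n^{2/3}\}$. Lemma 6 and (15) give $r\ge w_0(H-H_\infty)n-o(n)$. This proves part 3). ∎

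## X. Optimal Rates (Proof of Corollary 1)

1) Fix all but one of the variables $\imath(V_i)$. The event $\{\max_{\mathcal K}\imath(V_{\mathcal K})\le kx\}$ is then a half-line, or is empty, in the remaining variable. We may therefore replace the variables by normal ones, one at a time, using the Berry–Esseen theorem. This gives, uniformly in $x$,
$$F(nH+\sigma\sqrt n\,x)=1-\Psi(x)+O(n^{-1/2}).$$

The mean of the $k$ largest normal variables is the sample mean plus a function of the deviations from it. These two terms are independent, and the sample mean is normal. Hence $\Psi$ has a continuous positive density, and $\Psi^{-1}$ is Lipschitz near $1-\epsilon$. Theorem 1 now gives the upper bound, since $\Delta=O(\log n)$. Part 1) of Theorem 3, with $\gamma=\log n$, gives the lower bound.

2) We use the standard facts on types [22, Ch. 2]. There are polynomially many types. The class of type $P$ has size at most $2^{nH(P)}$ and probability at most $2^{-n\mathbb D(P\|p)}$, and both bounds are tight up to polynomial factors. The function $e$ is finite and convex on $(H,\log a)$, hence continuous there.

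Let $P_i$ be the type of $V_i$, so that $\mu L_i\le nH(P_i)$. By (7), an error implies $\sum_{i\in\mathcal K}H(P_i)\ge k(R-o(1))$ for some $\mathcal K$. The average $\bar P$ of these $k$ types has $H(\bar P)\ge R-o(1)$, by concavity. By convexity,
$$\sum_{i\in\mathcal K}\mathbb D(P_i\|p)\ge k\,\mathbb D(\bar P\|p)\ge k\,e(R)-o(1).$$
Summing over the types and over $\mathcal K$ proves achievability.

For the converse, fix a small $\eta>0$. For large $n$ there is a type $P$ with $H(P)\ge R+\eta$ and $\mathbb D(P\|p)\le e(R+2\eta)+\eta$. Let $\mathcal T$ be the set of $k$-tuples of sequences of type $P$. Its elements are equally likely. Lemma 3, with the lists of Section IX-A, gives
$$\epsilon\ge\mathbb P(V_{\mathcal K}\in\mathcal T)\big(1-\delta-2^{km}/|\mathcal T|\big).$$
The last ratio tends to zero. Letting $\eta\downarrow0$ completes the proof. ∎

## XI. Partial Encryption against Crypto-Eve (Proof of Theorem 4)

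Encrypting part of the output of an IS code is due to [6], [7]. We use a standard hybrid argument. For $e\in\{0,1\}$, modify experiment $e$ by encrypting $km$ zeros in place of the content of the $k$ links.

An IND-CCA1 adversary can simulate both versions of experiment $e$. It answers Crypto-Eve's queries with its decryption oracle and the decoder $g$. It then encodes $v^e$ together with freshly drawn messages, and submits the true plaintext and the zero plaintext as its challenge. Let $\alpha_e$ be its advantage. The modification changes Crypto-Eve's probability of outputting 1 by exactly $\alpha_e$.

In the two modified experiments, the ciphertext is generated without using the messages. Given Crypto-Eve's earlier choices, the experiments differ only in the law of the $w$ unencrypted links. By Definition 1, these laws are within $2\delta$ of each other. The triangle inequality gives the bound $\alpha_0+\alpha_1+2\delta$. The reduction never rewinds Crypto-Eve, so it also applies when she is quantum. ∎

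## XII. Conclusions and Future Work

Independent non-uniform memoryless messages can be sent with perfect individual secrecy and without a shared seed. For a fixed number of links, we determined the second-order link length and the error exponent. In the moderate deviations regime, we also determined the leading term of the shortest private seed.

Several questions remain open. When Bob receives the seed for free, we obtain the order of the seed length but not its constant. We do not determine the seed length at fixed $\epsilon$ and $\delta$. Our codes run in polynomial time, but we have not matched the $O(n\log n)$ complexity of polar compression. Dependent messages and noisy links are outside the present results.

## References

[1] S. Tarnopolsky and A. Cohen, "Coding-based hybrid post-quantum cryptosystem for non-uniform information," arXiv:2503.05873, 2025.

[2] A. D. Wyner, "The wire-tap channel," *Bell Syst. Tech. J.*, vol. 54, no. 8, 1975.

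[3] A. Carleial and M. Hellman, "A note on Wyner's wiretap channel," *IEEE Trans. Inf. Theory*, vol. 23, no. 3, 1977.

[4] D. Kobayashi, H. Yamamoto, and T. Ogawa, "Secure multiplex coding attaining channel capacity in wiretap channels," *IEEE Trans. Inf. Theory*, vol. 59, no. 12, 2013.

[5] A. Cohen, A. Cohen, M. Médard, and O. Gurewitz, "Secure multi-source multicast," *IEEE Trans. Commun.*, vol. 67, no. 1, 2019.

[6] A. Cohen, R. G. L. D'Oliveira, S. Salamatian, and M. Médard, "Network coding-based post-quantum cryptography," *IEEE J. Sel. Areas Inf. Theory*, vol. 2, no. 1, 2021.

[7] A. Cohen, R. G. L. D'Oliveira, K. R. Duffy, and M. Médard, "Partial encryption after encoding for security and reliability in data systems," in *Proc. IEEE ISIT*, 2022.

[8] M. Hayashi, "Second-order asymptotics in fixed-length source coding and intrinsic randomness," *IEEE Trans. Inf. Theory*, vol. 54, no. 10, 2008.

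[9] N. Nasr Esfahani and D. R. Stinson, "On security properties of all-or-nothing transforms," arXiv:2103.05697, 2021.

[10] R. Matsumoto and M. Hayashi, "Universal secure multiplex network coding with dependent and non-uniform messages," arXiv:1111.4174.

[11] M. Hayashi and R. Matsumoto, "Secure multiplex coding with dependent and non-uniform multiple messages," arXiv:1202.1332.

[12] R. A. Chou, B. N. Vellambi, M. R. Bloch, and J. Kliewer, "Coding schemes for achieving strong secrecy at negligible cost," *IEEE Trans. Inf. Theory*, vol. 63, no. 3, 2017.

[13] H. Koga, "Coding theorems on the threshold scheme for a general source," *IEEE Trans. Inf. Theory*, vol. 54, no. 6, 2008.

[14] J. Wu, N. Liu, and W. Kang, "Multiple threshold schemes under the weak secure condition," arXiv:2312.05737, 2023.

[15] P. Elias, "The efficient construction of an unbiased random sequence," *Ann. Math. Statist.*, vol. 43, no. 3, 1972.

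[16] T. M. Cover, "Enumerative source encoding," *IEEE Trans. Inf. Theory*, vol. 19, no. 1, 1973.

[17] P. D'Arco, N. Nasr Esfahani, and D. R. Stinson, "All or nothing at all," *Electron. J. Combin.*, vol. 23, no. 4, 2016.

[18] G. R. Blakley and C. Meadows, "Security of ramp schemes," in *Proc. CRYPTO*, 1984.

[19] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed. Springer, 1998.

[20] T. S. Han, "Nonnegative entropy measures of multivariate symmetric correlations," *Inf. Control*, vol. 36, no. 2, 1978.

[21] H. N. Jendal, Y. J. B. Kuhn, and J. L. Massey, "An information-theoretic treatment of homophonic substitution," in *Proc. EUROCRYPT*, 1989.

[22] I. Csiszár and J. Körner, *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed. Cambridge Univ. Press, 2011.

[23] A. Romashchenko, A. Shen, and N. Vereshchagin, "Combinatorial interpretation of Kolmogorov complexity," *Theoret. Comput. Sci.*, vol. 271, 2002.
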